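\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\Det}{det}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the Borodin--Okounkov--Geronimo--Case\\
identity for tilted Toeplitz minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Petrov's Fredholm determinant formula
for tilted Toeplitz minors. As in the original statement, the tilts are bounded
analytic functions with invertible Gram matrix. The symbol is $\varphi=e^g$,
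where the analytic and antianalytic parts of $g$ are bounded and
$\sum_k|k|\,|\widehat g(k)|^2<\infty$. This includes the original class
$g\in C^\alpha$, $\alpha>\frac12$.

One explicit finite rank factorization takes the place of the Jacobi identity
for oblique splittings. The Szeg\H{o} constant, which the original proof quotes,
is computed by counting swaps of letters in a word, and the same count shows
that the kernel is trace class. We use only three textbook properties of Fredholm
determinants. The argument also gives a bordered form of the identity that
remains valid when the Gram matrix is singular.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sections~\ref{sub:background} and~\ref{sub:tilted} fix the notation.
Section~\ref{sub:results} states the identity and the idea of the proof, and
Section~\ref{sub:related} compares the proof with earlier ones. The proof itself
consists of Lemma~\ref{lem:swap}, Lemma~\ref{lem:toeplitz}, and the computation
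in Section~\ref{sub:proof}.

\subsection{Background}
\label{sub:background}

Let $H=\ell^2(\mathbb Z_{\ge0})$, with standard basis $e_0,e_1,\dots$. Let $P_N$
be the orthogonal projection onto the span of $e_0,\dots,e_{N-1}$, and let
$Q_N=I-P_N$. A function $f\in L^\infty(\mathbb T)$ with Fourier coefficients
$\widehat f(k)$ defines Toeplitz and Hankel operators on $H$,
\[
 T(f)_{ij}=\widehat f(i-j),\qquad \mathcal H(f)_{ij}=\widehat f(i+j+1),
\]
both of norm at most $\|f\|_\infty$. We write $\widetilde f(z)=f(1/z)$.

Consider a symbol $\varphi=e^g$ on the unit circle, and put
\[
 g_\pm(z)=\sum_{k\ge1}\widehat g(\pm k)z^{\pm k},\qquad
 \varphi_\pm=e^{g_\pm},\qquad G=e^{\widehat g(0)},\qquad
 Z=\exp\sum_{k\ge1}k\,\widehat g(k)\,\widehat g(-k).
\]
Then $\varphi=G\varphi_-\varphi_+$ is its canonical Wiener--Hopf factorization.
Define
\[
 K=\mathcal H(b)\,\mathcal H(\widetilde c),\qquad
 b=\varphi_-/\varphi_+,\qquad c=\varphi_+/\varphi_-.
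\]
For sufficiently regular $g$, the Borodin--Okounkov--Geronimo--Case (BOGC)
identity \cite{GC79}, \cite{BO00} states that
\begin{equation}\label{eq:BOGC}
 \det\bigl[\widehat\varphi(i-j)\bigr]_{i,j=1}^N
 =G^N Z\,\Det_{Q_NH}\bigl(I-Q_NK|_{Q_NH}\bigr).
\end{equation}

\subsection{Tilted Toeplitz minors}
\label{sub:tilted}

Motivated by determinants in \cite{BLL26} and \cite{LT26}, Petrov \cite{Pet26}
extended \eqref{eq:BOGC} to matrices in which each row and each column has its
own analytic multiplier. Let $H^\infty_+$ and $H^\infty_-$ be the algebras of
bounded functions on $\mathbb T$ with no negative, respectively no positive,
Fourier modes. These are the boundary values of bounded analytic functions
inside and outside the circle. Given \emph{tilts}
$\xi_1,\dots,\xi_N\in H^\infty_+$ and $\theta_1,\dots,\theta_N\in H^\infty_-$,
set
\[
 D_N^{\xi,\theta}(\varphi)=\det M,\qquad
 M_{ij}=\widehat{\theta_i\xi_j\varphi}\,(i-j),\qquad 1\le i,j\le N.
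\]
Let $\Xi\colon\mathbb C^N\to H$ have $j$-th column $T(\xi_j)e_{j-1}$, and let
$\Theta\colon H\to\mathbb C^N$ have $i$-th row $e_{i-1}^\top T(\theta_i)$. (Our
$\Xi$ is written $\Xi P_N$ in \cite{Pet26}.) With $T_\pm=T(\varphi_\pm)$, put
\[
 R=\Theta T_+,\qquad C=T_-\Xi,\qquad \Gamma=RC,\qquad V=\Ker R.
\]
The $N\times N$ matrix $\Gamma$ is called the \emph{Gram matrix}. If it is
invertible, then
\[
 \Pi=I-C\Gamma^{-1}R
\]
is a projection onto $V$, in general not an orthogonal one. We will need only
that its range lies in $V$, which holds because $R\Pi=0$.

\subsection{Main results}
\label{sub:results}

\paragraph{Standing assumptions.}
The size $N\ge1$ and the tilts $\xi_j\in H^\infty_+$, $\theta_i\in H^\infty_-$
are arbitrary. The symbol $\varphi=e^g$ is complex valued and satisfies
\begin{equation}\label{eq:assumption}
 g_+,\,g_-\in L^\infty(\mathbb T),\qquad
 \sum_{k\in\mathbb Z}|k|\,|\widehat g(k)|^2<\infty.
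\end{equation}
This is the class in which Basor and Widom \cite{BasW00} proved \eqref{eq:BOGC}.
It contains the symbols of \cite{Pet26}, for which $g\in C^\alpha(\mathbb T)$
with $\alpha>\frac12$; see Remark~\ref{rem:holder}.

\paragraph{(1) A short proof of the tilted identity (Theorem~\ref{thm:main}).}
We prove the main theorem of \cite{Pet26}, Theorem~4.4 there: if $\Gamma$ is
invertible, then
\begin{equation}\label{eq:main}
 D_N^{\xi,\theta}(\varphi)
 =G^N\,Z\,\det\Gamma\cdot\Det_V\bigl(I-\Pi K|_V\bigr).
\end{equation}
The matrices $G^{-1}M=\Theta T_-T_+\Xi$ and $\Gamma=\Theta T_+T_-\Xi$ differ only
in the order of two operators, and $I-K=T_-T_+^{-1}T_-^{-1}T_+$ is a group
commutator of the same two operators. This has two consequences. First, the
equation $(I-K)B=C$ can be solved by inspection, so the effect of the rank $N$
perturbation $\Pi K-K$ on the determinant can be read off. Second, cutting each
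of $T_\pm$ into $n$ equal factors writes $I-K$ as a product of $n^2$ conjugates
of one operator close to the identity. A first order expansion then gives the
constant $Z$.

\paragraph{(2) Singular Gram matrices (Proposition~\ref{prop:bordered}).}
With no condition on $\Gamma$, the same ingredients express
$D_N^{\xi,\theta}(\varphi)$ as $G^NZ$ times the determinant of $I-K$ bordered by
$R$ and $-C$.

\subsection{Related work}
\label{sub:related}

\paragraph{(i) Proofs through Jacobi's identity.}
The only earlier proof of \eqref{eq:main} that we know is Petrov's. It extends
B\"ottcher's very short proof of \eqref{eq:BOGC} \cite{Bot02}, \cite{BotW06},
which passes to a trace norm limit in Jacobi's theorem on complementary minors.
Petrov factors block triangular determinants over an oblique splitting by finite
rank approximation, deduces a Jacobi identity for such splittings, transfers it
from the range of $C$ to $\mathbb C^N$, and identifies the resulting minor of
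$(I-K)^{-1}$ \cite[Lemma~2.3, Theorems~2.4 and~3.1, Lemma~4.3]{Pet26}. He takes
three facts from the literature: a formula for $(I-K)^{-1}$, the evaluation
$\Det(I-K)=Z^{-1}$, and the Hilbert--Schmidt property of $\mathcal H(b)$ and
$\mathcal H(\widetilde c)$. The last of these depends on the regularity of the
Wiener--Hopf factors.

Our proof shares with his the algebra of Toeplitz products and the use of
multiplicativity to split off $\Det(I-K)$. It needs no splitting of $H$, no block
triangular determinants, no finite rank approximation, and no Jacobi identity.
It also quotes none of the three facts above. In particular, it uses nothing
about the regularity of $b$ and $c$ beyond their boundedness.

\paragraph{(ii) Finite rank perturbations.}
Regarding a compression of finite codimension as a finite rank perturbation is
the classical method of Weinstein and Aronszajn
\cite[Chapter~IV, \S6]{Kat76}. Petrov observes that $\Pi K-K$ has rank at most
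$N$ \cite[Lemma~3.2]{Pet26}, but does not use this to prove \eqref{eq:main}.
Sylvester's identity $\Det(I+EF)=\Det(I+FE)$ has also been used in closely
related settings. B\"ottcher \cite{Bot01} proves \eqref{eq:BOGC} by applying it
to a formula for the inverse of a finite Toeplitz matrix. Liu and Tripathi
\cite[Remark~1.6]{LT26} relate it to their own, different, Fredholm formula.
Tierz \cite{Tie26} notes that it reduces the last factor of \eqref{eq:main} to a
finite determinant for certain symbols with $K$ of finite rank.

\paragraph{(iii) The Szeg\H{o} constant.}
The commutator form of $I-K$ is in \cite[(5)]{BasW00}. Lemma~\ref{lem:swap} is the
Helton--Howe--Pincus formula \cite{HH73}, and its use for the Szeg\H{o} constant
is due to Widom \cite{Wid76}; see also \cite[\S4]{BotW06}. Ehrhardt \cite{Ehr03}
found a short proof of the formula, and Klich and Rajagopal \cite{KR26} derive a
variant for trigonometric polynomials $g$ by differentiating a determinant. Our
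count of swaps is an elementary form of the bimultiplicativity of
$\Det(uvu^{-1}v^{-1})$, which is familiar from the determinant invariant of
Brown and Helton--Howe \cite{Bro73}, \cite{HH73}. We claim no novelty for the
lemma or for that principle.

\section{Abstract commutator identity}
\label{sec:abstract}

For a trace class operator $E$ on a separable Hilbert space, the Fredholm
determinant is $\Det(I+E)=\sum_{k\ge0}\tr\Lambda^kE$. We use the following three
properties \cite[Chapter~3]{Sim05}, where $\|\cdot\|_1$ is the trace norm.
\begin{itemize}
\item[(D1)] $\Det\bigl((I+E)(I+F)\bigr)=\Det(I+E)\Det(I+F)$ for trace class $E,F$.
\item[(D2)] $\Det_{H_1}(I+EF)=\Det_{H_2}(I+FE)$ for bounded $E\colon H_2\to H_1$
and trace class $F\colon H_1\to H_2$.
\item[(D3)] $\Det(I+E)=1+\tr E+O(\|E\|_1^2)$ as $\|E\|_1\to0$.
\end{itemize}
By (D2), the determinant is invariant under conjugation. Taking $E$ in (D2) to be
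an inclusion shows that if a trace class operator $F$ on $H_1$ has its range in a
closed subspace $H_2$, then
\begin{equation}\label{eq:restrict}
 \Det_{H_1}(I+F)=\Det_{H_2}\bigl(I+F|_{H_2}\bigr).
\end{equation}

\begin{lemma}[Helton--Howe--Pincus formula]\label{lem:swap}
Let $X,Y$ be bounded operators such that $W=YX-XY$ is trace class, and let
$A=e^Ye^{-X}e^{-Y}e^X$. Then $A-I$ is trace class and $\Det A=e^{-\tr W}$.
\end{lemma}

\begin{proof}
For $n\ge1$ put $u=e^{Y/n}$, $v=e^{-X/n}$, and $q=uvu^{-1}v^{-1}$. We use twice
that moving $j$ letters past $k$ letters takes $jk$ swaps of neighbors.

First, $Y^jX^k-X^kY^j$ is a sum of $jk$ products, one for each swap. Each product
consists of one letter $W$, $j-1$ letters $Y$, and $k-1$ letters $X$. Hence the
series
\[
 uv-vu=\sum_{j,k\ge1}\frac{(-1)^k}{j!\,k!\,n^{j+k}}\bigl(Y^jX^k-X^kY^j\bigr)
\]
converges in trace norm. Its first term is $-n^{-2}W$, and the other terms have
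total trace norm at most $n^{-2}\bigl(e^{(\|X\|+\|Y\|)/n}-1\bigr)\|W\|_1$. Since
$u^{-1}v^{-1}=I+O(n^{-1})$ in operator norm,
\begin{equation}\label{eq:q}
 q-I=(uv-vu)u^{-1}v^{-1}=-n^{-2}W+O(n^{-3})\quad\text{in trace norm.}
\end{equation}

Second, $uv=qvu$, so a swap inside a word splits off a conjugate of $q$:
\[
 w\,uv\,w'=(wqw^{-1})\;w\,vu\,w'
 \qquad\text{for all words $w,w'$ in $u^{\pm1},v^{\pm1}$.}
\]
After $n^2$ swaps the word $A=u^nv^nu^{-n}v^{-n}$ becomes
$v^nu^nu^{-n}v^{-n}=I$. Thus $A$ is a product of $n^2$ conjugates of $q$. It
follows that $A-I$ is trace class, and (D1)--(D3) with \eqref{eq:q} give
\[
 \Det A=(\Det q)^{n^2}=\bigl(1-n^{-2}\tr W+O(n^{-3})\bigr)^{n^2}.
\]
Now let $n\to\infty$.
\end{proof}

\section{The identity for tilted Toeplitz minors}
\label{sec:tilted}

\subsection{Toeplitz operator setup}

For $f,h\in L^\infty(\mathbb T)$, split the sum
$\widehat{fh}(i-j)=\sum_{k\in\mathbb Z}\widehat f(i-k)\,\widehat h(k-j)$ into its
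parts with $k\ge0$ and $k<0$. This gives the classical formula
\begin{equation}\label{eq:product}
 T(fh)=T(f)T(h)+\mathcal H(f)\mathcal H(\widetilde h).
\end{equation}
The last term vanishes if $f\in H^\infty_-$ or $h\in H^\infty_+$. In particular,
$T$ is a continuous unital homomorphism on each of the algebras $H^\infty_\pm$.
Therefore $T_\pm=e^{T(g_\pm)}$ and $T_\pm^{-1}=T(1/\varphi_\pm)$.

\begin{lemma}\label{lem:toeplitz}
Under the standing assumptions, $K$ is trace class, and
\[
 M=G\,\Theta T_-T_+\Xi,\qquad
 I-K=T_-T_+^{-1}T_-^{-1}T_+,\qquad
 \Det_H(I-K)=Z^{-1}.
\]
\end{lemma}

\begin{proof}
Each identity comes from \eqref{eq:product}. For the first, $M_{ij}$ is the
$(i-1,j-1)$ entry of $T(\theta_i\varphi\xi_j)=G\,T(\theta_i)T_-T_+T(\xi_j)$. For
the second, $bc=1$ gives $I-K=T(b)T(c)$, where $T(b)=T_-T_+^{-1}$ and
$T(c)=T_-^{-1}T_+$. Finally, for $X=T(g_+)$ and $Y=T(g_-)$ we have
\[
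 YX-XY=T(g_+g_-)-T(g_+)T(g_-)=\mathcal H(g_+)\,\mathcal H(\widetilde{g_-}).
\]
The two Hankel operators have squared Hilbert--Schmidt norms
$\sum_{k\ge1}k|\widehat g(\pm k)|^2<\infty$. Their product is therefore trace
class, with trace
\[
 \sum_{i,j\ge0}\widehat g(i+j+1)\,\widehat g(-i-j-1)
 =\sum_{k\ge1}k\,\widehat g(k)\,\widehat g(-k).
\]
Apply Lemma~\ref{lem:swap} to $I-K=e^Ye^{-X}e^{-Y}e^X$.
\end{proof}

\subsection{Fredholm determinantal identity}
\label{sub:proof}

\begin{theorem}\label{thm:main}
Let $\varphi=e^g$ satisfy \eqref{eq:assumption}, and let $\xi_j\in H^\infty_+$ and
$\theta_i\in H^\infty_-$ for $1\le i,j\le N$. If $\Gamma$ is invertible, then
\[
 D_N^{\xi,\theta}(\varphi)
 =G^N\,Z\,\det\Gamma\cdot\Det_V\bigl(I-\Pi K|_V\bigr).
\]
\end{theorem}

\begin{proof}
Put $B=T_+^{-1}T_-T_+\Xi\colon\mathbb C^N\to H$. By Lemma~\ref{lem:toeplitz},
\begin{equation}\label{eq:B}
 (I-K)B=C,\qquad RB=G^{-1}M.
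\end{equation}
Hence $RKB=R(B-C)=G^{-1}M-\Gamma$, and
\[
 I-\Pi K=I-K+C\Gamma^{-1}RK=(I-K)\bigl(I+B\Gamma^{-1}RK\bigr).
\]
The range of $\Pi K$ lies in $V$. Using \eqref{eq:restrict}, then (D1) with
Lemma~\ref{lem:toeplitz}, and then (D2), we obtain
\begin{align*}
 \Det_V\bigl(I-\Pi K|_V\bigr)=\Det_H(I-\Pi K)
 &=Z^{-1}\Det_H\bigl(I+B\Gamma^{-1}RK\bigr)\\
 &=Z^{-1}\Det_{\mathbb C^N}\bigl(I+\Gamma^{-1}RKB\bigr)
 =\frac{\det M}{G^N\,Z\,\det\Gamma}.\qedhere
\end{align*}
\end{proof}

\begin{remark}[H\"older symbols]\label{rem:holder}
For completeness we recall Bernstein's argument, which shows that
$g\in C^\alpha(\mathbb T)$ with $\alpha>\frac12$ implies \eqref{eq:assumption}.
We may assume $\alpha<1$. Parseval's identity for $g(e^{it}z)-g(z)$ gives
$\sum_k|e^{ikt}-1|^2|\widehat g(k)|^2=O(t^{2\alpha})$. Taking $t=2^{-m}$, we get
\[
 \sum_{2^m\le|k|<2^{m+1}}|\widehat g(k)|^2=O(2^{-2\alpha m}).
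\]
This block contributes $O(2^{(1-2\alpha)m})$ to $\sum|k|\,|\widehat g(k)|^2$. By
the Cauchy--Schwarz inequality, it contributes $O(2^{(1/2-\alpha)m})$ to
$\sum|\widehat g(k)|$. Both series therefore converge, and the second one bounds
$g_\pm$. Thus Theorem~\ref{thm:main} contains \cite[Theorem~4.4]{Pet26} in full.
\end{remark}

\section{Other forms of the identity}
\label{sec:forms}

\subsection{Reduction to the BOGC identity}

Let all tilts equal $1$, so that $\Theta\Xi=I$ and $\Xi\Theta=P_N$. The matrix
$T_+$ is lower unitriangular and $T_-$ is upper unitriangular. If $S_\pm$ are
their top left $N\times N$ blocks, then $R=S_+\Theta$ and $C=\Xi S_-$. Hence
$\Gamma=S_+S_-$ has determinant $1$, $\Pi=Q_N$, and $V=Q_NH$.
Theorem~\ref{thm:main} becomes \eqref{eq:BOGC}.

\subsection{The fixed tail}

Suppose that both $\Gamma$ and $R_0=R|_{P_NH}$ are invertible, and define
$\mathcal J\colon Q_NH\to H$ by $\mathcal Jy=y-R_0^{-1}Ry$. For $x\in V$ we have
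$RQ_Nx=-R_0P_Nx$, so $\mathcal JQ_Nx=x$. Thus $\Pi K=\mathcal J\,Q_N\Pi K$.
Applying (D2) to $\Det_H(I-\Pi K)$ gives the determinant formula of
\cite[Proposition~4.6]{Pet26}:
\[
 D_N^{\xi,\theta}(\varphi)
 =G^N\,Z\,\det\Gamma\cdot\Det_{Q_NH}\bigl(I-Q_N\Pi K\mathcal J\bigr).
\]

\subsection{Singular Gram matrices}

The Gram matrix can be singular even when the minor is nonzero. For example,
$N=1$, $\xi_1=z$, $\theta_1=1/z$, and $\varphi=e^{z-1/z}$ give $\Gamma=0$ and
$M=\sum_{k\ge0}(-1)^k/(k!)^2>0$. The following form of the identity covers such
cases.

\begin{proposition}\label{prop:bordered}
Let $\varphi=e^g$ satisfy \eqref{eq:assumption}. For all tilts
$\xi_j\in H^\infty_+$ and $\theta_i\in H^\infty_-$,
\[
 D_N^{\xi,\theta}(\varphi)=G^N\,Z\,\Det_{H\oplus\mathbb C^N}
 \begin{pmatrix}I-K&-C\\ R&0\end{pmatrix}.
\]
\end{proposition}

\begin{proof}
The relations \eqref{eq:B} hold for every $\Gamma$, and they give
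\[
 \begin{pmatrix}I-K&-C\\ R&0\end{pmatrix}
 =\begin{pmatrix}I-K&0\\ 0&I\end{pmatrix}
  \begin{pmatrix}I&0\\ R&G^{-1}M\end{pmatrix}
  \begin{pmatrix}I&-B\\ 0&I\end{pmatrix}.
\]
Each factor differs from the identity by a trace class operator whose range lies
in one of the two summands. By \eqref{eq:restrict}, the three determinants are
$Z^{-1}$, $G^{-N}\det M$, and $1$. Now apply (D1).
\end{proof}

\end{document}
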